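\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Margin-free dependence is copula-based:\\ a converse to Sklar's theorem and the limits of discrete copulas}
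\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete copula of \cite{Gee20}, for which \cite{KojMar24} developed statistical inference, separates a positive bivariate probability mass function (p.m.f.) from its margins: any such copula can be combined with any margins. For continuous margins, Sklar's copulas and the rank correlations have this property jointly for any number of variables. We determine what else has it. Call a measure of dependence margin-free if, in every dimension, the set of its attainable matrices is the same for all margins in a given class. Assuming only continuity on one Fr\'echet class, we prove that a measure is margin-free if and only if it is a function of the joint law of the variables after each has been transformed to a common distribution. For the usual classes of discrete margins, every such measure is therefore constant. We also obtain a converse to Sklar's theorem that requires no regularity assumption. Finally, we find exactly how much of Sklar's theorem survives for multivariate p.m.f.s with rectangular supports. Copulas can be defined so that those of a prescribed family of subvectors are margins of the copula of the whole vector if and only if the family has no cycle, a condition that singles out vines. Bivariate $I$-projections then provide the construction.
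\end{abstract}

\noindent\emph{MSC 2020:} Primary 62H05; secondary 62H17, 62H20, 60E05.

\noindent\emph{Keywords:} attainable correlation matrices; discrete copula; Fr\'echet class; $I$-projection; Sklar's theorem; variation independence; vine.

\tableofcontents

\section{Introduction}

Let $(X_1,\dots,X_d)$ be a random vector with marginal distribution functions $F_1,\dots,F_d$. When these are continuous, the theorem of \cite{Skl59} splits its law into the margins and a copula, namely the law of $(F_1(X_1),\dots,F_d(X_d))$. Two features make this splitting useful. Every copula can be combined with every choice of margins, in exactly one way, and the copula of a subvector is the corresponding margin of the copula. Together they imply, for instance, that the set of possible matrices of Spearman's rho or Kendall's tau does not depend on the margins. The same is not true of Pearson's correlation \citep[see, e.g.,][]{EmbMcNStr02,ChaJoe06,HofKoi19}.

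With discrete margins, Sklar's copula is no longer determined by the law \citep[see, e.g.,][]{GenNes07,Fau17}. \cite{Mar96} showed that a measure of association which depends only on that copula, for discrete and continuous laws alike, must be constant. These results concern one particular construction and leave room for others. \cite{Gee20,Gee23} proposed to change the margins by reweighting the law instead of transforming the variables, so that the copula of a bivariate probability mass function (p.m.f.) becomes its $I$-projection \citep{Csi75} on the p.m.f.s with uniform margins. \cite{KojMar24} stated the exact condition under which this gives a Sklar-like decomposition, built estimators and tests on it, and closed by suggesting a fully multivariate version. Such versions have since been studied by \cite{GeeKojMar25} and, for binary variables, by \cite{Lin26}. They have the first of the two features above. We ask whether any construction at all can have both or, more modestly, whether any measure of dependence for discrete data can be as free of the margins as a rank correlation is for continuous data.

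Our first and main contribution answers this question for an arbitrary class of margins, whether discrete, continuous or mixed. We call a measure of dependence margin-free if the matrix of its values never rules out a choice of margins, whatever the number of variables. Theorem~\ref{thm:main} states that, under a weak continuity condition, there is only one way to achieve this. Each variable must be mapped to a common distribution, and the measure must be a function of the joint law of the images. The classical characterization of copula-based measures \citep{SchWol81} starts from invariance under increasing transformations. Here no invariance is assumed, and the transformations are produced by the proof. It follows that a nonconstant margin-free measure exists only if all the margins have events of one and the same probability in $(0,1)$. This already fails for two generic Bernoulli laws.

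Our second contribution is a converse to Sklar's theorem (Theorem~\ref{thm:sklar}). Any decomposition with the two features above, however irregular, comes from one-to-one marginal transformations. In particular, it exists if and only if all the margins have atoms of the same sizes.

Our third contribution identifies what can be saved for p.m.f.s with rectangular supports. Suppose that the second feature is required only for a given family of subvectors. Theorem~\ref{thm:vine} states that a decomposition then exists if and only if the family has no cycle, and that in this case it can be assembled from the bivariate decomposition of \cite{KojMar24}. The closest earlier result is due to \cite{BerRud02}, who determined when marginal log-linear parameters are variation independent. The new part of Theorem~\ref{thm:vine} is that a cycle defeats every parametrization.

Margin-free measures are defined and characterized in Section~\ref{sec:free}. Section~\ref{sec:sklar} contains the converse to Sklar's theorem, Section~\ref{sec:vine} treats multivariate p.m.f.s, and Section~\ref{sec:concl} lists some consequences and open questions. The proofs are given in three appendices.

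\section{Margin-free functionals}
\label{sec:free}

We first fix the notation and recall the bivariate decomposition. We then define margin-free functionals and state their characterization.

\subsection{Notation}

Write $[d]=\{1,\dots,d\}$, and let $\Mc$ be a nonempty set of probability laws on $\R$. The Fr\'echet class $\Gamma(\mu_1,\dots,\mu_d)$ is the set of laws on $\R^d$ with margins $\mu_1,\dots,\mu_d$. It is compact and metrizable for weak convergence. Since the margins are fixed, approximation in $L^1(\mu_i)$ by continuous functions shows that $P_n\to P$ in a Fr\'echet class if and only if
\begin{equation}
\label{eq:weak}
\int \prod_{i=1}^d f_i(x_i)\,dP_n(x) \to \int \prod_{i=1}^d f_i(x_i)\,dP(x) \quad\text{for all bounded Borel } f_1,\dots,f_d.
\end{equation}
In particular, applying a Borel map or a Markov kernel to each coordinate is a continuous operation on a Fr\'echet class.

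A law has \emph{rectangular support} if it has the same null sets as the product of its margins. For a discrete law, this means that its p.m.f.\ is positive on the product of the marginal supports. Throughout, $\Pc$ denotes either of the following two models: all laws, in all dimensions, with margins in $\Mc$, or only those with rectangular support. Both models have the following properties.
\begin{itemize}
\item[(P1)] If a random vector has its law in $\Pc$, so does every subvector, listed in any order.
\item[(P2)] If $(X,Y)$ and $(Y,Z)$ have laws in $\Pc$ that agree on the vector $Y$, then the law of $(X,Y,Z)$ under which $X$ and $Z$ are conditionally independent given $Y$ belongs to $\Pc$.
\item[(P3)] For margins in $\Mc$, the set $\Pc\cap\Gamma(\mu_1,\dots,\mu_d)$ is dense in $\Gamma(\mu_1,\dots,\mu_d)$.
\end{itemize}
For rectangular supports, (P1) and (P2) follow by writing down densities. For (P3), replace a given law, on each box of a fine finite grid, by a multiple of the product of the margins with the same mass. Then mix the result with a small amount of that product.

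For positive p.m.f.s $a$ on $[r]$, $b$ on $[s]$ and $p$ on $[r]\times[s]$, let $\Ic_{a,b}(p)$ be the $I$-projection of $p$ on the p.m.f.s with margins $a$ and $b$. It is the only p.m.f.\ of the form $\alpha_i p_{ij}\beta_j$ with these margins. When $a$ and $b$ are uniform, it is denoted by $\Uc(p)$ and called the copula p.m.f.\ of $p$. We shall use the following fact \citep[Propositions~2.2 and~3.1]{KojMar24}.

\begin{prop}[Bivariate decomposition]
\label{prop:biv}
The map $\Uc$ is a bijection from the positive p.m.f.s with margins $a$ and $b$ onto the positive p.m.f.s with uniform margins. Its inverse is $\Ic_{a,b}$.
\end{prop}

\subsection{Attainable arrays}

Fix $k\ge2$ and a metric space $(E,\delta)$. A \emph{functional} is a map $\rho$ from the $k$-variate laws in $\Pc$ to $E$. We write $\rho(X_1,\dots,X_k)$ for its value at the law of $(X_1,\dots,X_k)$. A correlation coefficient corresponds to $k=2$ and $E=\R$, but the value of $\rho$ may also be a whole copula.

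The \emph{array} of a vector $(X_1,\dots,X_d)$ is the collection of the values $\rho(X_{i_1},\dots,X_{i_k})$, indexed by the $k$-tuples of distinct elements of $[d]$. It is empty if $d<k$. Let $\Ac(\mu_1,\d\,\!\dots,\mu_d)$ be the set of the arrays of the laws in $\Pc\cap\Gamma(\mu_1,\dots,\mu_d)$. We say that $\rho$ is \emph{margin-free} if
\begin{equation*}
\Ac(\mu_1,\dots,\mu_d)=\Ac(\nu_1,\dots,\nu_d)\qquad\text{for all } d \text{ and all } \mu_1,\dots,\mu_d,\nu_1,\dots,\nu_d\in\Mc.
\end{equation*}
In other words, the array and the margins are variation independent. The \emph{defect} $\Delta(\rho)$ is the supremum, over $d$ and over the two choices of margins, of the Hausdorff distance between these two sets. Here two arrays are compared through the largest distance between corresponding entries.

\begin{example}
\label{ex:yule}
Let $\Mc$ be the set of positive p.m.f.s on $[r]$, $r\ge2$, and consider rectangular supports. Yule's coefficient of $p$ is the Pearson correlation of $\Uc(p)$ \citep{Gee20}. By Proposition~\ref{prop:biv}, its range is $(-1,1)$ for all margins, so the definition is satisfied for $d=2$. With uniform margins, the matrix of Yule's coefficients is a correlation matrix. On the other hand, Lemma~\ref{lem:rare} shows that a variable with a sufficiently concentrated margin can be added to a vector with arbitrary Yule's coefficients between it and the existing components. By induction, \emph{every} symmetric array with entries in $(-1,1)$ occurs for suitable margins. Three coefficients equal to $-0.9$ are thus possible, and they reveal that the margins are not uniform. \qed
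\end{example}

\subsection{A characterization}

The only regularity that we need is the following.
\begin{itemize}
\item[(C)] For some $\mu_0\in\Mc$, with $\Gamma_0=\Gamma(\mu_0,\dots,\mu_0)$ the corresponding $k$-variate Fr\'echet class, the restriction of $\rho$ to $\Pc\cap\Gamma_0$ has a continuous extension to $\Gamma_0$.
\end{itemize}
Nothing is assumed on the other Fr\'echet classes, nor on how $\rho$ varies with the margins. Yule's coefficient and the gamma and tau coefficients of \cite{KojMar24} satisfy (C) with $\mu_0$ uniform. The next theorem is proven in Appendix~\ref{app:main}.

\begin{thm}[Margin-free functionals are copula-based]
\label{thm:main}
For a functional $\rho$ satisfying \textup{(C)}, the following assertions are equivalent.
\begin{enumerate}
\item $\rho$ is margin-free.
\item $\Delta(\rho)=0$.
\item There exist a law $\kappa$ on $\R$, Borel maps $\tau_\mu:\R\to\R$ sending $\mu$ to $\kappa$ for $\mu\in\Mc$, and a continuous map $\rho_0:\Gamma(\kappa,\dots,\kappa)\to E$ such that
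\begin{equation}
\label{eq:rep}
\rho(X_1,\dots,X_k)=\rho_0\big(\tau_{\mu_1}(X_1),\dots,\tau_{\mu_k}(X_k)\big)
\end{equation}
whenever $(X_1,\dots,X_k)$ has its law in $\Pc\cap\Gamma(\mu_1,\dots,\mu_k)$.
\end{enumerate}
\end{thm}

The idea is as follows. Duplicate a component of a vector. If $\rho$ is margin-free, the resulting array can also be realized with two different margins for the two copies. If further variables can then tell the copies apart, add these variables, restore the margins and repeat. This produces binary trees of arbitrary depth, which a Hilbert space argument rules out. Hence the two margins admit a coupling under which the two variables are interchangeable, and the maps $\tau_\mu$ are extracted from what these variables have in common.

The following two corollaries are proven in Appendix~\ref{app:cor}.

\begin{cor}[Existence of margin-free functionals]
\label{cor:discrete}
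A nonconstant margin-free functional satisfying \textup{(C)} exists if and only if there is $t\in(0,1)$ such that every $\mu\in\Mc$ gives probability $t$ to some Borel set.
\end{cor}

The condition fails if $\Mc$ contains two Bernoulli laws with parameters $a$ and $b\notin\{a,1-a\}$. It fails if $\Mc$ contains a nonempty open set of p.m.f.s on $[r]$, however small, since those having an event of probability $t$ lie in finitely many hyperplanes. It also fails if $\Mc$ contains laws with atoms of mass arbitrarily close to one, as do the Poisson, geometric and negative binomial families.

When $\rho$ recognizes comonotonicity, the transformations are the usual ones. Let $F_\mu$ denote the distribution function of $\mu$.

\begin{cor}[The probability integral transform is forced]
\label{cor:concordance}
Let $k=2$, let $\Pc$ be the model of all laws, and let $\rho$ be margin-free and satisfy \textup{(C)}. Suppose that some value $e\in E$ is taken by $\rho$ exactly at the comonotone laws. Then \eqref{eq:rep} holds with $\tau_\mu=F_\mu$. In particular, if the margins are continuous, $\rho$ is a function of Sklar's copula.
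\end{cor}

The characterization is stable, provided that randomized transformations are allowed. The next result is also proven in Appendix~\ref{app:main}.

\begin{prop}[Nearly margin-free functionals]
\label{prop:stable}
Assume \textup{(C)} and let $\eps>0$. There is an integer $m$, depending only on $\eps$ and on the restriction of $\rho$ to $\Pc\cap\Gamma_0$, with the following property. If $\Delta(\rho)<\gamma$, there exist Markov kernels $Q_\nu$ sending $\nu$ to $\mu_0$, for $\nu\in\Mc$, such that
$$
\delta\big(\rho(Y_1,\dots,Y_k),\rho(X_1,\dots,X_k)\big)\le k(\eps+4m\gamma)
$$
whenever $Y$ has its law in $\Pc\cap\Gamma(\nu_1,\dots,\nu_k)$ and, given $Y$, the $X_i$ are drawn independently from $Q_{\nu_i}(Y_i,\cdot)$.
\end{prop}

\begin{remark}
In Theorem~\ref{thm:main}, the dimension $d$ cannot be bounded and (C) cannot be dropped. Consider nondegenerate Bernoulli margins and rectangular supports. A bivariate p.m.f.\ whose log odds ratio lies in $[-c,c]$ has density $1+h$ with respect to the product of its margins, where $|h|\le e^c-1$. Choose such a p.m.f.\ for each pair $i<j$ in $[d]$. If $\binom d2(e^c-1)<1$, then $1+\sum_{i<j}h_{ij}(x_i,x_j)$ is a positive density with these bivariate margins. Hence the log odds ratio truncated to $[-c,c]$, which satisfies (C), has the same attainable arrays for all margins up to that dimension. For the same reason, the indicator that the odds ratio is rational is margin-free. Neither functional is constant. \qed
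\end{remark}

\section{A converse to Sklar's theorem}
\label{sec:sklar}

We now formalize the two features of Sklar's theorem described in the introduction. A \emph{Sklar system} on $\Pc$ consists of arbitrary sets $\Cc_d$, $d\ge2$, and of a map $C$ sending the $d$-variate laws in $\Pc$ to $\Cc_d$, such that:
\begin{itemize}
\item[(S1)] for all $\mu_1,\dots,\mu_d\in\Mc$, the map $C$ is a bijection from $\Pc\cap\Gamma(\mu_1,\dots,\mu_d)$ onto $\Cc_d$;
\item[(S2)] if $C(X)=C(Y)$, then $C(X_{i_1},\dots,X_{i_k})=C(Y_{i_1},\dots,Y_{i_k})$ for all $k\ge2$ and all distinct indices $i_1,\dots,i_k$.
\end{itemize}
The elements of $\Cc_d$ need not be probability laws, and no continuity or measurability is required. The following theorem is proven in Appendix~\ref{app:cor}.

\begin{thm}[Converse to Sklar's theorem]
\label{thm:sklar}
For every Sklar system on $\Pc$, there exist a law $\kappa$ and Borel maps $\tau_\mu$ sending $\mu$ to $\kappa$, each one-to-one on a set of full $\mu$-measure, such that the following holds. Two vectors $X$ and $Y$ with laws in $\Pc$ and margins $\mu_1,\dots,\mu_d$ and $\nu_1,\dots,\nu_d$ satisfy $C(X)=C(Y)$ if and only if
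$$
\big(\tau_{\mu_1}(X_1),\dots,\tau_{\mu_d}(X_d)\big)\quad\text{and}\quad\big(\tau_{\nu_1}(Y_1),\dots,\tau_{\nu_d}(Y_d)\big)
$$
have the same law. Consequently, a Sklar system exists if and only if all the laws in $\Mc$ have the same atom masses, counted with multiplicity.
\end{thm}

For continuous margins, Sklar's copula is thus the only solution, up to a measure-preserving rearrangement chosen once for each margin. For discrete margins, there is no solution as soon as $\Mc$ contains two laws that are not relabelings of each other. Restricting attention to rectangular supports does not help.

\begin{remark}
Conditions (S1) and (S2) combine four requirements: every law has a copula, this copula is unique, any copula can be combined with any margins, and copulas pass to subvectors. The standard approaches to discrete data each give up one of them. Models restricted to Gaussian copulas give up the first, and Sklar's representation gives up the second. The multivariate logistic parameters of \cite{GloMcC95} give up the third, and the multivariate $I$-projection copula gives up the fourth. Theorem~\ref{thm:sklar} shows that such a loss is unavoidable. \qed
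\end{remark}

\section{Copula-like decompositions of multivariate p.m.f.s}
\label{sec:vine}

In this section we keep (S1) and ask for which subvectors (S2) can be retained. Fix $d\ge2$ and integers $r_1,\dots,r_d\ge2$. For nonempty $S\subset[d]$, let $\Gamma_S$ be the set of positive p.m.f.s on $\prod_{v\in S}[r_v]$, and let $p^{[S]}$ denote the margin on $S$ of $p\in\Gamma_{[d]}$.

A \emph{copula map} on $S$ is a map $\Uc_S:\Gamma_S\to\Gamma_S$ that, for each choice of positive univariate margins, sends the p.m.f.s with these margins bijectively onto those with uniform margins. A family $\Kc$ of nonempty subsets of $[d]$ is \emph{realizable} if there exist copula maps such that
\begin{equation}
\label{eq:commute}
\big(\Uc_{[d]}(p)\big)^{[S]}=\Uc_S\big(p^{[S]}\big)\qquad\text{for all } p\in\Gamma_{[d]} \text{ and } S\in\Kc.
\end{equation}
Representing copulas by p.m.f.s with uniform margins loses no generality, as the first step of the proof of Theorem~\ref{thm:sklar} shows. The maps may be unrelated for different sets $S$, and again no regularity is required.

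A \emph{cycle} in $\Kc$ consists of $\ell\ge3$ sets $S_1,\dots,S_\ell\in\Kc$ and points $v_1,\dots,v_\ell\in[d]$ such that, with indices taken modulo $\ell$,
$$
v_i\in S_j\quad\text{if and only if}\quad j\in\{i-1,i\}.
$$
Families without cycles are known as totally balanced, or $\beta$-acyclic, hypergraphs \citep{Fag83,AnsFar84}. The next theorem is proven in Appendix~\ref{app:vine}.

\begin{thm}[Realizable families]
\label{thm:vine}
A family $\Kc$ is realizable if and only if it has no cycle. In that case, the copula maps can be computed by finitely many bivariate $I$-projections, and $\Uc_S$ can be taken to be the map $\Uc$ of Proposition~\ref{prop:biv} for every pair $S\in\Kc$.
\end{thm}

The answer does not depend on $r_1,\dots,r_d$. A family of pairs is realizable if and only if it forms a forest, so at most $d-1$ of the bivariate copulas can be margins of the $d$-variate one. The proof also shows that a realizable family contains at most $d(d-1)/2$ of the $2^d-d-1$ sets of size two or more. The intervals of $[d]$ attain this bound.

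\begin{example}
Let $d=3$ and $\Kc=\{\{1,2\},\{2,3\}\}$. A positive p.m.f.\ is described by its three margins, the copula p.m.f.s of $(X_1,X_2)$ and $(X_2,X_3)$, and those of $(X_1,X_3)$ given each value of $X_2$. These ingredients vary freely, and making the three margins uniform defines $\Uc_{[3]}$. By Theorem~\ref{thm:vine}, no other definition, for any table size, can satisfy \eqref{eq:commute} for the pair $\{1,3\}$ as well. \qed
\end{example}

\begin{remark}[Connection with vines and marginal models]
\cite{Leh85} described the maximal families without cycles through nested sequences of trees. These are the sequences that define regular vines \citep{BedCoo02}. For continuous margins, vines are one modeling option among many, whereas for discrete margins they mark the limit of what is possible. The sufficiency part of Theorem~\ref{thm:vine} follows known lines: it is a pair-copula construction \citep{Joe96,PanCzaJoe12} with $I$-projections as building blocks, close to the parametrizations of \cite{BerRud02}. For necessity, it is classical that a cycle makes some systems of margins incompatible \citep{Vor62}. This alone is no obstruction, since the same happens for continuous laws. We show that the pattern of incompatibilities changes with the univariate margins, in a way that no reparametrization can undo. \qed
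\end{remark}

\section{Concluding remarks}
\label{sec:concl}

We have shown that dependence can be separated from the margins in all dimensions only by transforming the variables to a common distribution. Reweighting achieves the separation for two discrete variables. It extends to the families of subvectors without cycles, and no other construction extends further. We add three comments.
\begin{itemize}
\item The maps constructed in Appendix~\ref{app:vine} give a multivariate plug-in estimator. For each pair in $\Kc$, its margin is the empirical copula p.m.f.\ of \cite{KojMar24}, provided that the same smoothing towards the uniform p.m.f.\ is used. Their bivariate procedures can therefore be applied along a tree within one coherent multivariate model.
\item The proof of Theorem~\ref{thm:main} uses vectors whose components have different margins. It does not cover the weaker requirement that $\Ac(\mu,\dots,\mu)$ be independent of $\mu$, which is the natural one for stationary time series.
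\item Proposition~\ref{prop:stable} uses dimensions that grow very quickly as $\eps$ decreases. We do not know the smallest defect that a useful measure can have in a fixed, moderate dimension.
\end{itemize}

\appendix

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:stable}}
\label{app:main}

For a random variable $X$, a $(k-1)$-dimensional random vector $Z$ and $i\in[k]$, let $\rho_i(X;Z)$ be the value of $\rho$ at the vector obtained by inserting $X$ into $Z$ as its $i$th component. The continuous extension of $\rho$ to $\Gamma_0$ is also denoted by $\rho$. Both proofs rest on Lemmas~\ref{lem:tree} and~\ref{lem:twin} below.

\begin{proof}[\bf Proof of Proposition~\ref{prop:stable}]
Take $m$ from Lemma~\ref{lem:tree}. For $\nu\in\Mc$, let $Q_\nu$ be the conditional law of $X$ given $Y$ under the coupling provided by Lemma~\ref{lem:twin}. By repeated use of (P2), the vector $(X_1,\dots,X_k,Y_1,\dots,Y_k)$ in the statement has its law in $\Pc$. By (P1), Lemma~\ref{lem:twin} applies to $X_i$, $Y_i$ and $Z=(X_1,\dots,X_{i-1},Y_{i+1},\dots,Y_k)$. Replacing $Y_1,\dots,Y_k$ by $X_1,\dots,X_k$ one at a time therefore moves $\rho$ by at most $\eps+4m\gamma$ at each of the $k$ steps.
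\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Assertion~1 clearly implies Assertion~2. Assume Assertion~3. Let $X$ have its law in $\Pc\cap\Gamma(\mu_1,\dots,\mu_d)$ and let $\nu_1,\dots,\nu_d\in\Mc$. Given $X$, draw the $Y_i$ independently, with $Y_i$ following the conditional law of $\nu_i$ given that $\tau_{\nu_i}$ takes the value $\tau_{\mu_i}(X_i)$. Then $Y_i$ has law $\nu_i$ and $\tau_{\nu_i}(Y_i)=\tau_{\mu_i}(X_i)$ almost surely. The kernel just applied sends the product of the $\mu_i$ to that of the $\nu_i$, and kernels preserve equivalence of measures. Hence the law of $Y$ is in $\Pc$. By \eqref{eq:rep}, $X$ and $Y$ have the same array, which proves Assertion~1.

From now on we assume that $\Delta(\rho)=0$ and prove Assertion~3.

\emph{Step 1: continuity on every Fr\'echet class.} Taking $d=k$ in the definition of the defect shows that all values of $\rho$ lie in the compact set $\rho(\Gamma_0)$. Fix $\nu_1,\dots,\nu_k\in\Mc$. By Proposition~\ref{prop:stable} with $\gamma=\eps/(4m)$ and by \eqref{eq:weak}, the restriction of $\rho$ to $\Pc\cap\Gamma(\nu_1,\dots,\nu_k)$ is uniformly within $2k\eps$ of a map that is continuous on the compact set $\Gamma(\nu_1,\dots,\nu_k)$. Since $\eps$ is arbitrary, this restriction is uniformly continuous. By (P3), it has a unique continuous extension to the whole Fr\'echet class.

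By (P3) and compactness, the attainable sets of the extended functional are the closures of the original ones, so its defect is zero. We may thus assume that $\Pc$ is the model of all laws and that $\rho$ is continuous on every Fr\'echet class.

\emph{Step 2: interchangeable variables.} Fix $\nu\in\Mc$. By Lemma~\ref{lem:twin}, there are couplings $J^{(n)}\in\Gamma(\mu_0,\nu)$ for which \eqref{eq:twin} holds with right-hand side $1/n$. Along a subsequence they converge to some $J_\nu\in\Gamma(\mu_0,\nu)$. We claim that
\begin{equation}
\label{eq:exact}
\rho_i(X;Z)=\rho_i(Y;Z)\quad\text{whenever $i\in[k]$, $(X,Y)\sim J_\nu$ and $Z$ has margins in $\Mc$.}
\end{equation}
Indeed, Skorohod's representation gives pairs $(X^{(n)},Y^{(n)})\sim J^{(n)}$ converging almost surely to a pair $(X,Y)\sim J_\nu$. Draw $Z$ from its prescribed conditional law given $(X,Y)$. The laws of $(X^{(n)},Z)$ and $(Y^{(n)},Z)$ then converge, within fixed Fr\'echet classes, to those of $(X,Z)$ and $(Y,Z)$. The claim follows by continuity.

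\emph{Step 3: the common part.} Call a Markov kernel preserving $\mu_0$ \emph{neutral} if applying it to any one coordinate of any law in $\Gamma_0$ leaves $\rho$ unchanged. We identify such kernels with operators on $L^2(\mu_0)$. Products of neutral kernels are neutral. By \eqref{eq:weak} and continuity, a kernel preserving $\mu_0$ that is a strong limit of neutral kernels is neutral too. Recall also that conditional expectations on $L^2(\mu_0)$ are given by kernels.

For $(X,Y)\sim J_\nu$, let $K_\nu f(X)=\Ex[\,\Ex\{f(X)\mid Y\}\mid X]$. Applying $K_\nu$ to $X$ means drawing $Y$ given $X$ and then $X'$ given $Y$, so that both $(X,Y)$ and $(X',Y)$ have law $J_\nu$. Two uses of \eqref{eq:exact} show that $K_\nu$ is neutral. It is a self-adjoint contraction with $\langle K_\nu f,f\rangle=\|\Ex\{f(X)\mid Y\}\|_2^2\ge0$. By the spectral theorem, its powers converge strongly to the orthogonal projection on its fixed space
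$$
H_\nu=\{f\in L^2(\mu_0): f(X)\text{ is almost surely a function of }Y\}.
$$
We have $H_\nu=L^2(\Gc_\nu)$, where $\Gc_\nu$ is the $\sigma$-field of the Borel sets whose indicator lies in $H_\nu$. This is the common part of $X$ and $Y$ in the sense of \cite{GacKor73}. The conditional expectation given $\Gc_\nu$ is thus neutral.

Let $\Gc=\bigcap_{\nu\in\Mc}\Gc_\nu$. Each $\Gc_\nu$ contains the $\mu_0$-null Borel sets, so $L^2(\Gc)=\bigcap_\nu H_\nu$. Since $L^2(\mu_0)$ is separable, countably many of the $H_\nu$ have the same intersection. Von Neumann's theorem states that, for two orthogonal projections $\Pi$ and $\Pi'$, the powers $(\Pi\Pi')^n$ converge strongly to the projection on the intersection of their ranges. By induction, the projections on finite intersections of the $H_\nu$ are neutral. Projections on a decreasing sequence of closed subspaces converge strongly to the projection on their intersection. Hence the conditional expectation given $\Gc$ is neutral.

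\emph{Step 4: the representation.} Up to null sets, $\Gc$ is generated by countably many sets $B_n\in\Gc$, hence by the map $\tau=\sum_n3^{-n}\1_{B_n}$. Let $\kappa$ be the image of $\mu_0$ under $\tau$, and let $L$ be the kernel giving the conditional law of $\mu_0$ given $\tau$. For a law in $\Gamma(\kappa,\dots,\kappa)$, define $\rho_0$ by applying $L$ to each coordinate and evaluating $\rho$. This map is continuous. Applying $\tau$ and then $L$ is the neutral kernel found in Step~3, so
\begin{equation}
\label{eq:rep0}
\rho(X_1,\dots,X_k)=\rho_0\big(\tau(X_1),\dots,\tau(X_k)\big)\quad\text{for all laws in }\Gamma_0.
\end{equation}
For every $\nu\in\Mc$ we have $\tau\in H_\nu$. There is therefore a Borel map $\tau_\nu$ with $\tau_\nu(Y)=\tau(X)$ almost surely under $J_\nu$, and it sends $\nu$ to $\kappa$. Finally, let $(Y_1,\dots,Y_k)$ have margins $\nu_1,\dots,\nu_k\in\Mc$, and draw $X_1,\dots,X_k$ so that $(X_i,Y_i)\sim J_{\nu_i}$ for every $i$. Using \eqref{eq:exact} $k$ times and then \eqref{eq:rep0}, we obtain
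\[
\rho(Y_1,\dots,Y_k)=\rho(X_1,\dots,X_k)=\rho_0\big(\tau_{\nu_1}(Y_1),\dots,\tau_{\nu_k}(Y_k)\big).\qedhere
\]
\end{proof}

An \emph{$\eps$-tree of depth $l$} consists of random variables $X_\sigma$ indexed by the binary words $\sigma$ of length $l$, together with $(k-1)$-dimensional random vectors $Z_w$ and positions $i_w\in[k]$ indexed by the binary words $w$ of length less than $l$. They are defined on one probability space and satisfy
\begin{equation}
\label{eq:tree}
\delta\big(\rho_{i_w}(X_\sigma;Z_w),\rho_{i_w}(X_{\sigma'};Z_w)\big)>\eps
\end{equation}
whenever $\sigma\neq\sigma'$ and $w$ is their longest common prefix.

The next lemma is a form of the model-theoretic stability of probability algebras \citep{BenY06}. Its proof combines the energy increment argument of \cite{FriKan99} with the encoding of a branch by the mistakes of a learner \citep{Lit88,BenPalSha09}.

\begin{lem}
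\label{lem:tree}
Assume \textup{(C)}. For every $\eps>0$, there is an integer $m\ge1$ such that no $\eps$-tree of depth $m$ has all its univariate margins equal to $\mu_0$.
\end{lem}

\begin{proof}
The pairs $(P,P')\in\Gamma_0^2$ with $\delta(\rho(P),\rho(P'))\ge\eps$ form a compact set that does not meet the diagonal, and products of bounded continuous functions separate laws. Hence there exist $\eta>0$ and continuous functions $f_{ij}:\R\to[-1,1]$, $i\in[k]$, $j\in[N]$, such that, for $P,P'\in\Gamma_0$,
\begin{equation}
\label{eq:test}
\max_{j\in[N]}\Big|\int\prod_{i=1}^kf_{ij}(x_i)\,d(P-P')(x)\Big|\le2\eta\quad\Longrightarrow\quad\delta\big(\rho(P),\rho(P')\big)<\eps.
\end{equation}
Consider an $\eps$-tree of depth $m$ with margins $\mu_0$, and work in the $L^2$ space of its probability space. When $X_\sigma$ is inserted into $Z_w$ at position $i=i_w$, the $j$th integral in \eqref{eq:test} equals $\langle f_{ij}(X_\sigma),g_{wj}\rangle$. Here $g_{wj}$ is a function of $Z_w$, bounded by one, that does not depend on $\sigma$.

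For each word $\sigma$ of length $m$, run the following procedure. Start from $h_{ij}=0$ for all $i$ and $j$, and visit the proper prefixes $w$ of $\sigma$ by increasing length. At $w$, put $i=i_w$. As long as some $j$ satisfies
$$
|\langle f_{ij}(X_\sigma)-h_{ij},g_{wj}\rangle|>\eta,
$$
take the smallest such $j$ and add $\pm\eta g_{wj}$ to $h_{ij}$, with the sign of this inner product. Record the length of $w$, the index $j$ and the sign.

Each correction decreases $\|f_{ij}(X_\sigma)-h_{ij}\|_2^2$ by at least $2\eta^2-\eta^2=\eta^2$, and each of these $kN$ squared norms is initially at most one. There are thus at most $M=\lfloor kN/\eta^2\rfloor$ corrections, and at most $(2mN+1)^M$ possible records.

Suppose that $\sigma\ne\sigma'$ have the same record, and let $w$ be their longest common prefix. Up to and including $w$, the two runs visit the same words and make the same corrections. They therefore leave $w$ with the same functions $h_{ij}$. With $i=i_w$, this gives $|\langle f_{ij}(X_\sigma)-f_{ij}(X_{\sigma'}),g_{wj}\rangle|\le2\eta$ for all $j$, and \eqref{eq:test} contradicts \eqref{eq:tree}. All records are thus distinct, so $2^m\le(2mN+1)^M$. This fails for large $m$.
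\end{proof}

\begin{lem}
\label{lem:twin}
Assume \textup{(C)} and $\Delta(\rho)<\gamma$, and let $\eps$ and $m$ be as in Lemma~\ref{lem:tree}. For every $\nu\in\Mc$, there exists $J\in\Pc\cap\Gamma(\mu_0,\nu)$ such that
\begin{equation}
\label{eq:twin}
\delta\big(\rho_i(X;Z),\rho_i(Y;Z)\big)\le\eps+4m\gamma
\end{equation}
for all $i\in[k]$ and all $(X,Y,Z)$ with law in $\Pc$ and $(X,Y)\sim J$.
\end{lem}

\begin{proof}
Suppose that no $J\in\Pc\cap\Gamma(\mu_0,\nu)$ has this property, and put $\eps_l=\eps+4(m-l)\gamma$. We show by induction on $l\le m$ that there is an $\eps_l$-tree of depth $l$ whose joint law is in $\Pc$ and whose margins all equal $\mu_0$. For $l=m$, this contradicts Lemma~\ref{lem:tree}. For $l=0$, a single variable with law $\mu_0$ will do. Given such a tree of depth $l<m$, we proceed in four stages.

First, replace each $X_\sigma$ by two identical copies $X_{\sigma0}$ and $X_{\sigma1}$. The inequalities \eqref{eq:tree} for which $w$ has length less than $l$ hold with threshold $\eps_l$. They are finite in number and strict, and by (C) their left-hand sides are continuous in the joint law. By (P3), they still hold for some joint law in $\Pc$ with all margins $\mu_0$.

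Second, since $\Delta(\rho)<\gamma$, there is a law in $\Pc$ whose array is entrywise within $\gamma$ of the present one, and under which every $X_{\sigma1}$ has margin $\nu$ while all other components have margin $\mu_0$. Under this law, the same inequalities hold with threshold $\eps_l-2\gamma$.

Third, by (P1), the law of each pair $(X_{\sigma0},X_{\sigma1})$ belongs to $\Pc\cap\Gamma(\mu_0,\nu)$. By our supposition, it has an extension in $\Pc$ violating \eqref{eq:twin} at some position $i_\sigma$. Using (P2) once for each $\sigma$, we attach vectors $Z_\sigma$ such that the joint law of all the variables is in $\Pc$ and
$$
\delta\big(\rho_{i_\sigma}(X_{\sigma0};Z_\sigma),\rho_{i_\sigma}(X_{\sigma1};Z_\sigma)\big)>\eps+4m\gamma\ge\eps_l.
$$
We now have an $(\eps_l-2\gamma)$-tree of depth $l+1$.

Fourth, use $\Delta(\rho)<\gamma$ again to return all margins to $\mu_0$ while moving each entry of the array by less than $\gamma$. The result is an $\eps_{l+1}$-tree of depth $l+1$ with law in $\Pc$.
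\end{proof}

\section{Proofs of Corollaries~\ref{cor:discrete} and~\ref{cor:concordance} and of Theorem~\ref{thm:sklar}}
\label{app:cor}

\begin{proof}[\bf Proof of Corollary~\ref{cor:discrete}]
If $\rho$ in \eqref{eq:rep} is not constant, then $\kappa$ is not a point mass. Choose $B$ with $t=\kappa(B)\in(0,1)$. Then $\mu(\tau_\mu^{-1}(B))=t$ for every $\mu\in\Mc$. Conversely, suppose that $\mu(B_\mu)=t$ for every $\mu\in\Mc$. The functional $\Pr(X_1\in B_{\mu_1},X_2\in B_{\mu_2})$ satisfies (C) and has the form \eqref{eq:rep} with $\tau_\mu=\1_{B_\mu}$. It takes the values $t$ and $t^2$ on $\Gamma_0$, so by (P3) it is not constant on $\Pc$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:concordance}]
Start from any representation \eqref{eq:rep}. If $X\sim\mu$ and $Y\sim\nu$ satisfy $\tau_\mu(X)=\tau_\nu(Y)$ almost surely, then $\rho(X,Y)=\rho(X,X)=e$, so $(X,Y)$ is comonotone. Such a pair is obtained by drawing $X$ and $Y$ independently given a common value of $\tau_\mu(X)$ and $\tau_\nu(Y)$. The comonotone coupling being unique, the variables $X_\mu=F_\mu^{-1}(U)$, with $U$ uniform on $(0,1)$, satisfy $\tau_\mu(X_\mu)=\tau_{\mu_0}(X_{\mu_0})$ almost surely. Taking $\nu=\mu$ shows that two conditionally independent copies of $X_\mu$ given $\tau_\mu(X_\mu)$ coincide, so $X_\mu$ is a function of $\tau_\mu(X_\mu)$.

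All the $X_\mu$ thus generate the same $\sigma$-field up to null sets. Now $F_\mu(X_\mu)$ is the upper end of the support of the conditional law of $U$ given this $\sigma$-field, so it does not depend on $\mu$. It follows that $X_{\mu_0}=F_{\mu_0}^{-1}(F_\mu(X_\mu))$ almost surely. Hence $\tau_\mu=\psi\circ F_\mu$ $\mu$-almost everywhere, with $\psi=\tau_{\mu_0}\circ F_{\mu_0}^{-1}$. It remains to absorb $\psi$ into $\rho_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sklar}]
Fix $\mu_0\in\Mc$. By (S1), we may identify $\Cc_d$ with the $d$-variate laws in $\Pc$ having all margins $\mu_0$, in such a way that $C$ is the identity on these laws. Then $P$ and $C(P)$ have the same image under $C$, and (S2) says that $C$ commutes with taking subvectors.

Fix $k\ge2$, and let $\rho$ be the restriction of $C$ to $k$-variate laws, with values in $E=\Gamma_0$. It satisfies (C) because it is the identity on $\Pc\cap\Gamma_0$. The array of $P$ equals that of $C(P)$, and by (S1) the range of $C(P)$ does not depend on the margins of $P$. Thus $\rho$ is margin-free, and Theorem~\ref{thm:main} provides a representation \eqref{eq:rep}.

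Suppose that some $\tau_\mu$ does not generate the Borel $\sigma$-field up to $\mu$-null sets. Then there is a nonzero $h\in L^2(\mu)$ with $|h|\le1/2$ whose conditional expectation given $\tau_\mu$ vanishes. The densities $1$ and $1+h(x_1)h(x_2)$ with respect to $\mu^{\otimes k}$ define distinct laws in $\Pc\cap\Gamma(\mu,\dots,\mu)$. They have the same image when $\tau_\mu$ is applied to each coordinate, which contradicts (S1). Each $\tau_\mu$ therefore has a Borel left inverse $\mu$-almost everywhere.

Composing all the maps with the inverse of $\tau_{\mu_0}$, we may assume that $\kappa=\mu_0$ and that $\tau_{\mu_0}$ is the identity. Then $\rho_0$ is the identity on a dense set, hence everywhere. In dimension $k$, the map $C$ thus consists of applying maps $\tau_\mu^{(k)}$ to the coordinates.

These maps do not depend on $k$. Indeed, let $(X,Y)$ have its law in $\Pc\cap\Gamma(\mu,\mu_0)$ and append $k-2$ independent components with law $\mu_0$. As $C$ commutes with taking subvectors, $(\tau_\mu^{(k)}(X),Y)$ and $(\tau_\mu^{(2)}(X),Y)$ have the same law. By (P3) and \eqref{eq:weak}, this extends to all of $\Gamma(\mu,\mu_0)$. Choosing $Y=\tau_\mu^{(2)}(X)$ gives $\tau_\mu^{(k)}=\tau_\mu^{(2)}$ $\mu$-almost everywhere.

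For the last assertion, maps that are one-to-one almost everywhere preserve atom masses. Conversely, laws on $\R$ with the same atom masses are isomorphic as measure spaces, and applying such isomorphisms to the coordinates defines a Sklar system.
\end{proof}

\section{Proof of Theorem~\ref{thm:vine}}
\label{app:vine}

\begin{proof}[\bf Proof of sufficiency]
We use the following theorem \citep{BroKol80,AnsFar84}: if a family of subsets of a nonempty finite set has no cycle, there is a point such that the members containing it are totally ordered by inclusion. Deleting a point from all the sets creates no cycle. Applying the theorem repeatedly, we can therefore number the variables so that, for every $v$, the sets $S\cap[v-1]$ with $v\in S\in\Kc$ form a chain. Choose an enumeration $j(v,1),\dots,j(v,v-1)$ of $[v-1]$ of which all these sets are initial segments, and put $D(v,t)=\{j(v,1),\dots,j(v,t)\}$. Every member of $\Kc$ of size at least two is then of the form $D(v,t)\cup\{v\}$ with $1\le t<v\le d$, so there are at most $d(d-1)/2$ of them.

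For $X\sim p$, $1\le t<v\le d$ and each value $x$ of $X_{D(v,t-1)}$, let
$$
c_{v,t,x}=\Uc\big(\text{conditional p.m.f.\ of }(X_v,X_{j(v,t)})\text{ given }X_{D(v,t-1)}=x\big).
$$
For $S\in\Kc\cup\{[d]\}$, let $c_S$ be the collection of the $c_{v,t,x}$ with $v\in S$ and $t\le|S\cap[v-1]|$. It depends only on $p^{[S]}$. We claim that any positive univariate margins and any collection $c_S$ of positive bivariate p.m.f.s with uniform margins arise from exactly one element of $\Gamma_S$.

Take the elements $v$ of $S$ in increasing order, and suppose that the law of $X_{S\cap[v-1]}$ has been determined. We construct the law of $(X_v,X_{D(v,t)})$ for $t=0,\dots,|S\cap[v-1]|$. For $t=0$, it is the margin of $X_v$. For $t\ge1$, condition on $X_{D(v,t-1)}=x$. The conditional law of $X_v$ is known from the previous value of $t$, and that of $X_{j(v,t)}$ is known because $D(v,t)\subset S\cap[v-1]$. By Proposition~\ref{prop:biv}, exactly one positive joint conditional law has these margins and copula p.m.f.\ $c_{v,t,x}$, and it is given by one $I$-projection. The resulting law extends those of $X_{D(v,t)}$ and $(X_v,X_{D(v,t-1)})$. The last value of $t$ yields the law of $X_{S\cap[v]}$, which proves the claim.

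Define $\Uc_S(p^{[S]})$ as the p.m.f.\ with uniform margins and the same collection $c_S$. By the claim, this is a copula map, and it equals $\Uc$ if $|S|=2$. Both sides of \eqref{eq:commute} have uniform margins and the same collection $c_S$, so they coincide.
\end{proof}

\begin{proof}[\bf Proof of necessity]
Suppose that $\Kc$ is realizable and has a cycle. Take one of minimal length $\ell$.

\emph{Step 1: the shape of the cycle.} This reduction is standard \citep[see][]{Fag83}. Let $y$ belong to at least two of the $S_i$ but not to all, and let $S_{i+1},\dots,S_{j-1}$ be a maximal run of consecutive sets not containing $y$. Then $S_i,\dots,S_j$ and $y,v_{i+1},\dots,v_j$ form a cycle. By minimality it has length $\ell$, so $y$ lies in exactly two consecutive sets. Put
$$
W=\bigcap_iS_i,\qquad T_i=S_{i-1}\cap S_i,\qquad B_i=T_i\setminus W.
$$
The blocks $B_i$ are disjoint and $v_i\in B_i$. Each $S_i$ consists of $W$, $B_i$, $B_{i+1}$ and points that belong to no other set of the cycle.

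\emph{Step 2: an invariant.} For a list $a$ of $d$ positive univariate margins, let $\Gamma^a$ be the set of p.m.f.s in $\Gamma_{[d]}$ with these margins. Say that $p$ and $q$ \emph{agree on} $S$ if $p^{[S]}=q^{[S]}$. Call $p\in\Gamma^a$ \emph{slack} if the following holds: whenever $q_2,\dots,q_\ell\in\Gamma^a$ and each $q_i$ agrees with $p$ on $T_i$ and on $T_{i+1}$, some $q\in\Gamma^a$ agrees with $p$ on $S_1$ and with $q_i$ on $S_i$ for all $i\ge2$.

For two lists $a$ and $a'$, let $\Phi:\Gamma^a\to\Gamma^{a'}$ be the bijection that preserves $\Uc_{[d]}$. Let $S\in\Kc$. By \eqref{eq:commute} and the injectivity of $\Uc_S$ for fixed margins, $p$ and $q$ agree on $S$ if and only if $\Phi(p)$ and $\Phi(q)$ do. The same holds for $S\cap S'$ when $S,S'\in\Kc$. Indeed, by conditionally independent gluing, $p$ and $q$ agree on $S\cap S'$ if and only if some element of $\Gamma^a$ agrees with $p$ on $S$ and with $q$ on $S'$. It follows that $\Phi$ preserves slackness, so the existence of a slack p.m.f.\ does not depend on $a$. The next two steps contradict this.

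\emph{Step 3: margins with a slack p.m.f.} Write $Y_i=X_{B_i}$, with $Y_{\ell+1}=Y_1$. Give uniform margins to the variables outside $B_3$, and let $p$ be the product of the margins. Choose the margins in $B_3$ so concentrated that, under $p$, the probability that $Y_3$ differs from a fixed value is smaller than the reciprocal of the number of values of $(Y_2,Y_4)$.

Let $q_2,\dots,q_\ell$ be as in the definition, and put $q_1=p$. Draw $X_W$ as under $p$ and work conditionally on its value. Under $q_i$, the conditional laws of $Y_i$ and of $Y_{i+1}$ are the same as under $p$. Draw $Y_4,\dots,Y_{\ell+1}$ as a Markov chain in which $(Y_i,Y_{i+1})$ has its conditional law under $q_i$; if $\ell=3$, this chain is the single block $Y_1$. Draw $Y_2$ uniformly and independently of the chain. Then $(Y_1,Y_2)$ has its law under $p$, and $(Y_2,Y_4)$ is uniform. By Lemma~\ref{lem:rare}, we can draw $Y_3$ given $(Y_2,Y_4)$ so that $(Y_2,Y_3)$ and $(Y_3,Y_4)$ have their conditional laws under $q_2$ and $q_3$. Next, draw the remaining variables of each $S_i$ from their law under $q_i$ given $(X_W,Y_i,Y_{i+1})$. Finally, draw the variables outside the cycle independently. The resulting p.m.f.\ is positive and agrees with $q_i$ on $S_i$ for every $i$. Hence $p$ is slack.

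\emph{Step 4: margins with no slack p.m.f.} Let $\eps=1/(10\ell)$. Choose margins under which each $X_{v_i}$ takes each of the values $1$ and $2$ with probability at least $1/2-\eps$, and $\sum_{v\in W}\Pr(X_v\ne1)\le\eps$. For any $p\in\Gamma^a$, we then have
$$
\Pr\big(X_{v_i}=c\text{ and }X_v=1\text{ for all }v\in W\big)\ge1/2-2\eps,\qquad c\in\{1,2\}.
$$
Let $\pi$ be a permutation of $\{1,2\}$. By the last display, $p^{[T_i]}$ and $p^{[T_{i+1}]}$ have a coupling, with a common $X_W$, under which the event
\begin{equation}
\label{eq:match}
\big\{X_{v_i}\in\{1,2\}\text{ and }X_{v_{i+1}}=\pi(X_{v_i})\big\}
\end{equation}
has probability at least $1-4\eps$. Complete this coupling with independent variables and mix it with $p$, giving $p$ the weight $\eps$. We obtain $q_i\in\Gamma^a$ that agrees with $p$ on $T_i$ and on $T_{i+1}$ and gives \eqref{eq:match} probability at least $1-5\eps$.

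Use the identity permutation for $i=2,\dots,\ell-1$ and a permutation $\pi$ for $i=\ell$. If $p$ were slack, the corresponding p.m.f.\ $q$ would give the event $\{X_{v_2}\in\{1,2\}\text{ and }X_{v_1}=\pi(X_{v_2})\}$ probability at least $1-5(\ell-1)\eps>1/2$. So would $p$, since $v_1,v_2\in S_1$. The two choices of $\pi$ give disjoint events, so $p$ is not slack.
\end{proof}

\begin{lem}
\label{lem:rare}
Let $p$ be a positive p.m.f.\ of $Y=(Y_1,\dots,Y_n)$ on a finite product set. Let $b$ be a positive p.m.f.\ on a finite set with $1-b(z_0)<\min_yp(y)$ for some $z_0$. For each $j$, let $q_j$ be a positive bivariate p.m.f.\ whose margins are the law of $Y_j$ and $b$. Then there is a positive p.m.f.\ of $(Y,Z)$ under which $Y\sim p$ and $(Y_j,Z)\sim q_j$ for all $j$.
\end{lem}

\begin{proof}
For $z\ne z_0$, put $q(y,z)=b(z)\prod_j\{q_j(y_j,z)/b(z)\}$, and put $q(y,z_0)=p(y)-\sum_{z\ne z_0}q(y,z)$. The last quantity is positive because $q(y,z)\le b(z)$. The margin of $Y$ is $p$. The margin of $(Y_j,Z)$ equals $q_j$ at every $z\ne z_0$, hence also at $z_0$ by subtraction.
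\end{proof}

\end{document}
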